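# A short proof of super-geometric convergence for linear fractional approximations of master problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouarab, Desaulniers, Desrosiers and Gauthier solve a column generation master problem through a sequence of linear fractional programs. Assume that the master problem is feasible, that the zero vector is not, that the sum of the variables is bounded, and that each approximation is solved exactly. Until optimality is reached, the cost decreases, the sum of the variables increases, and the minimum reduced cost increases to zero super-geometrically. This note proves these facts with one comparison of consecutive solutions and one averaging step. The comparison is a form of Radzik's inequality for Newton's method. The resulting rate is attained by master problems with a single equality constraint.

*Keywords:* Column generation; Linear fractional program; Newton's method; Super-geometric growth rate

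## 1. Introduction

Let the *master problem* (*MP*) be

$$z^\star := \min\{\mathbf c^\intercal\boldsymbol\lambda : \boldsymbol\lambda\in P\},\qquad P:=\{\boldsymbol\lambda\in\mathbb R^n:\mathbf A\boldsymbol\lambda=\mathbf b,\ \boldsymbol\lambda\ge\mathbf 0\}.\tag{1}$$

As in Bouarab et al. [1], assume that $P\ne\emptyset$, that $\mathbf 0\notin P$, and that $\mathbf 1^\intercal\boldsymbol\lambda\le s_{max}$ on $P$. Their further assumption $\mathbf c\neq\mathbf 0$ is not needed.

**Notation.** Bold letters denote vectors and matrices, and $\mathbf 1$ is the all-ones vector. Superscripts on $\boldsymbol\lambda$, $z$, $s$ and $\mu$ are iteration indices. A solution $\boldsymbol\lambda^k$ has cost $z^k:=\mathbf c^\intercal\boldsymbol\lambda^k$ and sum $s^k:=\mathbf 1^\intercal\boldsymbol\lambda^k$.

At iteration $k$, the scheme of [1] solves a linear fractional program whose optimal value $\mu^k\le0$ is a minimum reduced cost. The main theorem of [1] says that, as long as the current solution is non-optimal, $z^k$ strictly decreases while $s^k$ and $\mu^k$ strictly increase, and that $\mu^k$ tends to zero super-geometrically. It is proved below (Propositions 2 and 3) with the explicit rate

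$$|\mu^k|\le|\mu^0|\left(1-\sqrt[k]{s^0/s_{max}}\right)^k\le|\mu^0|\left(\frac{\ln(s_{max}/s^0)}{k}\right)^k,\qquad k\ge1.\tag{2}$$

The closest earlier argument I know is the analysis of the Newton–Dinkelbach method [3]. The scheme is Newton's method for the concave function $f(z):=\min_{\boldsymbol\lambda\in P}(\mathbf c^\intercal\boldsymbol\lambda-z)/\mathbf 1^\intercal\boldsymbol\lambda$, which has value $\mu^k$ and supergradient $-1/s^k$ at $z^{k-1}$. Under this translation, inequality (5) below is due to Radzik [6]; see also [2, Lemma 3.1]. Super-geometric iteration bounds for Newton's method are known as well [6]. The averaging step is the classical superadditivity of the geometric mean [5], and the arithmetic–geometric mean inequality is applied to error ratios in root finding in [7].

The simplification lies in what can be removed from that route. There is no value function, concavity or supergradient to set up. The strict monotonicity properties need no separate arguments, because they are read off the inequality that gives the rate. That inequality takes one line, and the rate takes one more. Neither duality nor any result of [1], [2] or [6] is used.

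The copy of [1] available to me ends with the statement of its Proposition 2. I therefore take the rate claim from its abstract and introduction, and I cannot compare formulas or proofs with its Section 3. To show that no strength is lost, Proposition 5 proves a converse: the two relations used here characterize the sequences $(z^k,\mu^k,s^k)$ that the scheme can produce. In particular, the first bound in (2) is the best possible in terms of $k$, $\mu^0$, $s^0$ and $s_{max}$.

Section 2 describes the scheme and proves the monotonicity properties. Section 3 gives the rates, the converse and some special cases.

## 2. The approximation scheme

### 2.1. Approximation of the master problem

Set $z^{-1}:=UB$, where $UB\ge z^\star$ is a finite upper bound. For $k\ge0$, the *approximation problem* $AMP^k$ is

$$\mu^k:=\min_{\boldsymbol\lambda\in P}\ \frac{\mathbf c^\intercal\boldsymbol\lambda-z^{k-1}}{\mathbf 1^\intercal\boldsymbol\lambda}.\tag{3}$$

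The minimum is attained because $P$ is compact and the denominator is positive on $P$. Let $\boldsymbol\lambda^k$ be any minimizer, not necessarily a vertex. By definition,

$$z^k-z^{k-1}=\mu^ks^k.\tag{4}$$

**Interpretation.** The value $\mu^k$ is the largest $\mu$ such that $(\mathbf c-\mu\mathbf 1)^\intercal\boldsymbol\lambda\ge z^{k-1}$ on $P$. By linear programming duality, this condition holds exactly when some $\boldsymbol\pi$ satisfies $\mathbf c-\mathbf A^\intercal\boldsymbol\pi\ge\mu\mathbf 1$ and $\mathbf b^\intercal\boldsymbol\pi\ge z^{k-1}$. Thus $\mu^k$ is the largest minimum reduced cost among dual vectors of value at least $z^{k-1}$. Following [1], which takes the term from [4], it is called the *optimality parameter*. This interpretation plays no role in the proofs.

### 2.2. The optimality parameter

**Proposition 1.** *For $k\ge0$, we have $\mu^k\le0$ and $z^k\le z^{k-1}$. Moreover, $\mu^k=0$ if and only if $z^{k-1}=z^\star$, in which case $\boldsymbol\lambda^k$ is optimal for the MP.*

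**Proof.** The denominator in (3) is positive, so $\mu^k$ has the sign of the least numerator, which is $z^\star-z^{k-1}\le0$. The rest follows from (4). □

**Proposition 2.** *For $k\ge0$, if $\boldsymbol\lambda^k$ is not optimal for the MP, then*

$$\frac{\mu^{k+1}}{\mu^k}+\frac{s^k}{s^{k+1}}\le1,\tag{5}$$

*and*

$$z^{k+1}<z^k,\qquad \mu^k<\mu^{k+1}<0,\qquad s^k<s^{k+1}.\tag{6}$$

**Proof.** Since $z^{k-1}\ge z^k>z^\star$, both $\mu^k$ and $\mu^{k+1}$ are negative, and (4) gives $z^{k+1}<z^k$. As $\boldsymbol\lambda^{k+1}$ is feasible for $AMP^k$,

$$\mu^ks^{k+1}\ \le\ z^{k+1}-z^{k-1}\ =\ \mu^{k+1}s^{k+1}+\mu^ks^k.$$

Dividing by $\mu^ks^{k+1}<0$ gives (5). Both fractions in (5) are positive, so each is less than $1$. This completes (6). □

The algorithm solves $AMP^0,AMP^1,\dots$ and stops at the first $k$ with $\mu^k=0$. It returns $\boldsymbol\lambda^k$, which is optimal by Proposition 1.

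## 3. Convergence growth rates

### 3.1. The super-geometric rate

**Proposition 3.** *For $k\ge1$, if $\mu^k<0$, then*

$$\sqrt[k]{\mu^k/\mu^0}+\sqrt[k]{s^0/s^k}\le1.\tag{7}$$

*Consequently, (2) holds at every iteration $k\ge1$.*

**Proof.** By Proposition 1, none of $\boldsymbol\lambda^0,\dots,\boldsymbol\lambda^{k-1}$ is optimal, so (5) holds for the indices $0,\dots,k-1$. Each term on the left of (7) is the geometric mean of $k$ consecutive ratios, and is thus at most their arithmetic mean:

$$\sqrt[k]{\mu^k/\mu^0}+\sqrt[k]{s^0/s^k}\ \le\ \frac1k\sum_{j=0}^{k-1}\left(\frac{\mu^{j+1}}{\mu^j}+\frac{s^j}{s^{j+1}}\right)\ \le\ 1.$$

Now (2) follows from $s^k\le s_{max}$ and $1-x\le-\ln x$. If $\mu^k=0$, then (2) is trivial. □

The base $\ln(s_{max}/s^0)/k$ in (2) tends to zero, so the bound decays faster than every geometric sequence. **This completes the proof of the main theorem.** The rest of the note gives complements.

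### 3.2. Other forms of the rate

Inequality (5) also gives a rate for each iteration. If $\mu^k<0$ and $k\ge1$, then

$$\frac{\mu^k}{\mu^0}\le\prod_{j=0}^{k-1}\left(1-\frac{s^j}{s^{j+1}}\right)\le\prod_{j=0}^{k-1}\left(1-\frac{s^j}{s_{max}}\right)\le\left(1-\frac{s^0}{s_{max}}\right)^k.$$

The last bound is geometric, and the factors $1-s^j/s_{max}$ strictly decrease with $j$ by (6). The cost converges in the same way.

**Proposition 4.** *Let $\boldsymbol\lambda^\star$ be any optimal solution of the MP and let $s^\star:=\mathbf 1^\intercal\boldsymbol\lambda^\star$. If $\mu^k<0$, then $s^k\le s^\star$ and*

$$z^k-z^\star\le\left(1-\frac{s^k}{s^\star}\right)(z^{k-1}-z^\star)\le|\mu^k|\,(s^\star-s^k).$$

*Moreover, the algorithm stops after finitely many iterations.*

**Proof.** Since $\boldsymbol\lambda^\star$ is feasible for $AMP^k$, we have $0<z^{k-1}-z^\star\le|\mu^k|s^\star$. Substituting this lower bound on $|\mu^k|$ into (4) gives the first inequality. Its left side is nonnegative, so $s^k\le s^\star$, and the second inequality follows.

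The minimizers of $AMP^k$ form the face $F_k$ of $P$ on which the valid inequality $(\mathbf c-\mu^k\mathbf 1)^\intercal\boldsymbol\lambda\ge z^{k-1}$ is tight. If $j<k$ and $\mu^k<0$, then $\boldsymbol\lambda^j$ has a nonnegative value in (3), so it lies in $F_j$ but not in $F_k$. The faces met before stopping are therefore distinct, and $P$ has finitely many faces. □

Since $s^k\le s^\star$ whenever $\mu^k<0$, one may replace $s_{max}$ by $s^\star$ in (2). In particular, provided the minima in (3) are attained, the bound $s_{max}$ need only hold at one optimal solution.

### 3.3. Tightness

Relations (4) and (5) are the only restrictions on a run of the algorithm.

**Proposition 5.** *Let $K\ge1$ and $UB\in\mathbb R$. Suppose that $\mu^0,\dots,\mu^K<0$ and $s^0,\dots,s^K\in(0,s_{max}]$ satisfy (5) for $0\le k<K$. Define $z^0,\dots,z^K$ by (4), with $z^{-1}=UB$. Then some MP with one equality constraint, satisfying the assumptions of Section 1, has a run that produces these values and stops at iteration $K+1$. If all the inequalities (5) are strict, this run is the only one.*

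**Proof.** By (4) and (5), the $z^k$ decrease while the $\mu^k$ and $s^k$ increase. Consider

$$\min\ \sum_{j=0}^K\frac{z^j}{s^j}\lambda_j\quad\text{s.t.}\quad\sum_{j=0}^K\frac{\lambda_j}{s^j}=1,\quad\boldsymbol\lambda\ge\mathbf 0.$$

The feasible set is a simplex that avoids $\mathbf 0$. Its $j$th vertex has cost $z^j$ and sum $s^j\le s_{max}$, and vertex $K$ is the unique optimal solution. By linearity, vertex $k$ solves $AMP^k$ with value $\mu^k$ provided that

$$z^j-z^{k-1}\ge\mu^ks^j\quad\text{for all } j,\tag{8}$$

with equality for $j=k$. That equality is (4). For $j<k$, the left side of (8) is nonnegative and the right side is negative. For $j>k$, relations (4) and (5) give

$$z^{i+1}-z^i=\mu^{i+1}s^{i+1}\ge\mu^i(s^{i+1}-s^i)\ge\mu^k(s^{i+1}-s^i),\qquad k\le i<j.$$

Summing over $i$ and adding (4) gives (8). Since $z^K=z^\star$, we have $\mu^{K+1}=0$. If the inequalities (5) are strict, then (8) is strict for $j\ne k$, so each minimizer is unique. □

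Given $K\geq 1$, $\mu^0<0$ and $0<s^0<s_{max}$, put $\rho:=\sqrt[K]{s^0/s_{max}}$. Take $s^{k+1}:=s^k/\rho$ and $\mu^{k+1}:=(1-\rho)\mu^k$. Then (5) holds, and the first bound in (2) is attained at $k=K$. Replacing $1-\rho$ by a slightly smaller factor makes the run unique, so no tie-breaking rule can improve the bound.

### 3.4. Special cases

If $\mathbf 1^\intercal\boldsymbol\lambda$ is constant on $P$, the sum cannot increase. If $\mathbf c=\mathbf 1$, the cost cannot decrease while the sum increases. In both cases, (6) shows that $\boldsymbol\lambda^0$ is already optimal.

Finally, consider the linear relaxation of a set partitioning problem with $m$ rows, in which every column has between $p\ge1$ and $q$ ones. Adding the rows gives $m/q\le\mathbf 1^\intercal\boldsymbol\lambda\le m/p$ on $P$. Hence (2) yields

$$|\mu^k|\le|\mu^0|\left(\frac{\ln(q/p)}{k}\right)^k\le|\mu^0|\left(\frac{\ln m}{k}\right)^k,$$

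whatever the costs and the number of columns. Here, as throughout, $k$ counts approximation problems, not the column generation iterations needed to solve them.
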